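\documentclass[prl,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}

\begin{document}

\title{Spectral form factor of the random phase model at large $q$ from unitarity and convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Chan, De Luca and Chalker found that the spectral form factor $K(t)$ of a lattice Floquet model with $q$ states per site tends to a $t$-state Potts partition function as $q\to\infty$ at fixed time and system size. From this they obtained its behaviour in every dimension $d$. We give a short elementary proof of these results, with explicit error bounds. One application of column orthonormality replaces the Weingarten calculus. On periodic hypercubic lattices with $d>1$, Jensen's inequality replaces the theory of the Potts transition and reduces the problem to one-dimensional transfer matrices. It yields their two-branch formula at large $t$, with vanishing relative error at fixed size, and with vanishing error in the free energy per site in the thermodynamic limit.
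\end{abstract}

\maketitle

Level correlations in a chaotic quantum system are expected to agree with random matrix theory (RMT) only beyond a characteristic time, the Thouless time $t_{\rm Th}$. For many-body systems with local interactions, few models allow this time to be calculated. The random phase model of Chan, De Luca and Chalker \cite{CDC} is one of them. When the number $q$ of states per site tends to infinity, its spectral form factor becomes the partition function of a Potts ferromagnet, whose ground states account for the RMT result.

The derivation in Ref.~\cite{CDC} draws on two substantial theories. The first is the large-$q$ expansion of Haar averages, now known as the Weingarten calculus \cite{Weingarten,Samuel,CollinsSniady}, which later accounts also use \cite{CSHD,Chalker}. The second, needed in dimension $d>1$, is the theory of the discontinuous transition in the Potts model with many states. For general $d$ this rests on reflection positivity or on contour expansions \cite{KS,LMMRS,BKM}.

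The purpose of this paper is to prove the analytical results of Ref.~\cite{CDC} without either theory. The first is replaced by the identity (\ref{identity}), which says that the columns of a unitary matrix are orthonormal. The second is replaced by the inequality (\ref{jensen}), which says that the exponential function is convex. The argument is self-contained.

The model is defined on any finite simple graph with $N$ sites, each carrying a label in $\{1,\ldots,q\}$. Its Floquet operator is $W=W_2W_1$. Here $W_1=\bigotimes_n U_n$, where each $U_n$ is a Haar-distributed $q\times q$ unitary matrix. The factor $W_2$ is diagonal, and multiplies the basis state with labels $\{j_n\}$ by
\begin{equation}
\exp\Big(i\sum_{e=(n,n')}\varphi^e_{j_n,j_{n'}}\Big),
\end{equation}
where the sum runs over bonds. Each phase $\varphi^e_{j,k}$ is a centred Gaussian of variance $\varepsilon$, and all the phases and matrices are independent. For integer $t\geq1$ the spectral form factor is the ensemble average $K(t)=\langle|{\rm Tr}\,W^t|^2\rangle$. The RMT value is $K(t)=t$ for $t\leq q^N$.

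The central result is the mapping to a Potts model. Give each site a spin $s_n\in\mathbb{Z}_t$, let $m(s)$ count the bonds whose two spins differ, and set
\begin{equation}\label{Z}
Z=\sum_s x^{m(s)},\qquad x=e^{-\varepsilon t}.
\end{equation}
We prove that on every such graph, for all $\varepsilon\geq0$ and $q\geq t$,
\begin{equation}\label{main}
|K(t)-Z|\leq(t+\delta)^N-t^N,\qquad \delta=\frac{t(t-1)(t!)^2}{q}.
\end{equation}
In particular, $K(t)\to Z$ as $q\to\infty$ with $t$ and the graph fixed. The remaining results describe this limit on the periodic lattice $\mathbb{Z}_L^d$, with $N=L^d$, $L\geq3$, $t\geq2$ and $\varepsilon>0$.

In one dimension,
\begin{equation}\label{ring}
Z=(t-1)(1-x)^L+[1+(t-1)x]^L.
\end{equation}
With $\xi(t)=\ln t/\ln[1+(t-1)x]$ and $t_{\rm Th}=\varepsilon^{-1}\ln L$, this implies
\begin{align}
1&\leq Z/t^{L/\xi(t)}\leq1+4/t &&\text{for } t\leq t_{\rm Th},\label{early}\\
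1&\leq Z/t\leq\exp\big[te^{-\varepsilon(t-t_{\rm Th})}\big] &&\text{for all } t.\label{late}
\end{align}
Thus $Z\sim t^{L/\xi(t)}$ for $1\ll t\leq t_{\rm Th}$. For fixed $\varepsilon,\gamma>0$, we have $Z\sim t$ as $L\to\infty$, uniformly in $t\geq(1+\gamma)t_{\rm Th}$. These are Eqs.~(5)--(8) of Ref.~\cite{CDC}.

For $d>1$, put $y=tx^d=te^{-d\varepsilon t}$. We prove
\begin{align}
1-t^{1-N}&\leq\frac{Z}{t+y^N}\leq\big(1+t^{-1/N}\big)^N,\label{fixedL}\\
1&\leq\frac{Z^{1/N}}{\max(1,y)}\leq\big(1+2t^{-1/6}\big)\,t^{3/L}.\label{persite}
\end{align}
For weak coupling, $d\varepsilon<\frac12\ln2$, let $t_{\rm Th}$ be the larger root of $te^{-d\varepsilon t}=1$. It does not depend on $L$. Since $\ln y$ is concave in $t$ and positive at $t=2$, we have $y\geq1$ exactly when $t\leq t_{\rm Th}$. Equations (\ref{fixedL}) and (\ref{persite}) therefore give the large-$t$ formula in Eq.~(9) of Ref.~\cite{CDC}, namely $Z\simeq y^N$ before $t_{\rm Th}$ and $Z\simeq t$ after it.

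That formula was stated without error terms, and we obtain it in two senses, both uniform in $\varepsilon$. At fixed $L$, the sum of the two branches equals $Z$ with a relative error that vanishes as $t\to\infty$; the branches cross at $y=t^{1/N}$. If $L\to\infty$ first, the formula gives $N^{-1}\ln Z$ to within $2t^{-1/6}$, even at the threshold. It cannot hold with small relative error uniformly in $L$, because configurations with one deviating spin already give $Z/t\geq1+N(t-1)x^{2d}$. The effect of such defects was studied in Ref.~\cite{CSHD}.

We begin the derivation by expanding the trace. An \emph{orbit} is a map $a:\mathbb{Z}_t\to\{1,\ldots,q\}$. The terms of ${\rm Tr}\,W^t$ are indexed by one orbit $a_n$ for each site, and those of its conjugate by orbits $b_n$. By independence,
\begin{equation}\label{expansion}
K(t)=\sum_{\{a_n,b_n\}}\big\langle e^{i\sum_e\Phi_e}\big\rangle\prod_nM(a_n,b_n),
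\end{equation}
where, for a Haar matrix $U$ and a bond $e=(n,n')$,
\begin{equation}
M(a,b)=\Big\langle\prod_{r\in\mathbb{Z}_t}U_{a(r),a(r+1)}U^*_{b(r),b(r+1)}\Big\rangle,\qquad
\Phi_e=\sum_{r\in\mathbb{Z}_t}\big(\varphi^e_{a_n(r),a_{n'}(r)}-\varphi^e_{b_n(r),b_{n'}(r)}\big).
\end{equation}
Call an orbit \emph{simple} if its $t$ labels are distinct. There are $Q=q(q-1)\cdots(q-t+1)$ simple orbits and at most $\binom t2q^{t-1}$ others. Let $M_0(a,b)=1/Q$ if $a$ is simple and $b$ is a cyclic shift of $a$, and let $M_0(a,b)=0$ otherwise.

All that we need from the average over $W_1$ is the estimate
\begin{equation}\label{site}
\sum_{a,b}|M(a,b)-M_0(a,b)|\leq\delta.
\end{equation}
To prove it we first bound the size of the entries. The direction of a standard complex Gaussian vector $g\in\mathbb{C}^q$ is independent of its length and is distributed as a column of $U$. Hence
\begin{equation}\label{moment}
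t!=\langle|g_1|^{2t}\rangle=\langle\|g\|^{2t}\rangle\langle|U_{jk}|^{2t}\rangle\geq q^t\langle|U_{jk}|^{2t}\rangle.
\end{equation}
By H\"older's inequality, the average of any product of $2t$ entries or conjugate entries has modulus at most $t!\,q^{-t}$. The moduli of $\binom t2q^{t-1}$ such averages therefore add up to at most $\eta=\binom t2t!/q$.

The distribution of $U$ is unchanged when its rows are multiplied by arbitrary phases. So $M(a,b)=0$ unless $b$ is one of the at most $t!$ rearrangements of $a$. It follows that the non-simple $a$ contribute at most $t!\,\eta$ to (\ref{site}).

Now let $a$ be simple and let $b$ be a rearrangement of it. Write $S$ for their common set of labels, and $\alpha(j)$ and $\beta(j)$ for the labels that follow $j\in S$ in $a$ and in $b$. Then $\alpha=\beta$ exactly when $b$ is a cyclic shift of $a$. Since the columns of $U$ are orthonormal,
\begin{equation}\label{identity}
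\sum_{c:\,S\to\{1,\ldots,q\}}\ \prod_{j\in S}U_{c(j),\alpha(j)}U^*_{c(j),\beta(j)}
=\prod_{j\in S}[U^\dagger U]_{\beta(j),\alpha(j)}=Q\,M_0(a,b).
\end{equation}
Average this identity. The term with $c(j)=j$ gives $M(a,b)$. So does each of the $Q$ injective maps $c$, because permuting rows preserves the distribution of $U$. The other maps contribute at most $\eta$ in modulus. Hence $|M(a,b)-M_0(a,b)|\leq\eta/Q$. There are $Q\,t!$ such pairs $(a,b)$, so they also contribute at most $t!\,\eta$ to (\ref{site}). As $2\,t!\,\eta=\delta$, this proves (\ref{site}).

We may now replace $M$ by $M_0$ at every site in (\ref{expansion}). The phase average has modulus at most one and $\sum_{a,b}M_0(a,b)=t$. Expanding $\prod_n[M_0+(M-M_0)]$ therefore shows that the replacement changes the sum by at most $(t+\delta)^N-t^N$. In the terms that remain, each $a_n$ is simple and $b_n(r)=a_n(r+s_n)$ for a unique $s_n\in\mathbb{Z}_t$.

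For these terms the average over $W_2$ can be done exactly. If $s_n=s_{n'}$, then $\Phi_e=0$. If $s_n\neq s_{n'}$, the $2t$ Gaussian variables in $\Phi_e$ are all different. Indeed, the orbits are simple, so a coincidence could only occur between terms of opposite sign, at times $r$ and $r'$ with $r=r'+s_n=r'+s_{n'}$. Then $\Phi_e$ has variance $2\varepsilon t$ and $\langle e^{i\Phi_e}\rangle=x$. Different bonds are independent, so the phase average is $x^{m(s)}$. The sum over the $Q^N$ choices of $\{a_n\}$ cancels the factor $Q^{-N}$ and leaves $Z$. This completes the proof of (\ref{main}).

It remains to evaluate $Z$. On a ring, the $t\times t$ transfer matrix has diagonal entries $1$ and off-diagonal entries $x$. Its eigenvalues are $\lambda=1+(t-1)x$ and, with multiplicity $t-1$, $1-x$. This gives (\ref{ring}). The bounds $t\leq Z\leq t\lambda^L\leq te^{Ltx}$ give (\ref{late}). For (\ref{early}), note that $\lambda^L=t^{L/\xi(t)}$ and $\lambda\geq(1-x)(1+tx)$, and that $t\leq t_{\rm Th}$ means $Lx\geq1$. Therefore
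\begin{equation}
0\leq\frac{Z}{\lambda^L}-1\leq\frac{t}{(1+tx)^L}\leq\frac{t}{\binom L2t^2x^2}\leq\frac4t.
\end{equation}

For $d>1$ we compare the lattice with its subgraphs. Keep $t$ fixed and regard $Z=Z(x)$ as a function of $x\in(0,1]$. Let $H$ be a subgraph containing all the sites and a fraction $p>0$ of the $dN$ bonds, and define $m_H$ and $Z_H$ as in (\ref{Z}). Let $\sigma$ be a uniformly random symmetry of the lattice. The symmetries act transitively on bonds, so each bond lies in $\sigma H$ with probability $p$. Thus $m(s)=\mathbb{E}_\sigma\,m_{\sigma H}(s)/p$, and Jensen's inequality gives
\begin{equation}\label{jensen}
Z(x)\leq\mathbb{E}_\sigma\sum_sx^{m_{\sigma H}(s)/p}=Z_H(x^{1/p}).
\end{equation}

To obtain (\ref{fixedL}), take for $H$ a ring through all $N$ sites, so that $p=1/d$. The modular Gray code provides one. Write $k=\sum_{i=1}^dk_iL^{i-1}$ in base $L$ and send it to the site $(k_1-k_2,\ldots,k_{d-1}-k_d,k_d)$. This is a bijection, and adding one to $k$ modulo $N$ raises exactly one coordinate by one modulo $L$. From (\ref{jensen}) and (\ref{ring}) we get the upper bound in
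\begin{equation}\label{sandwich}
t+(1-t^{1-N})\,y^N\leq Z\leq t+(1+y)^N.
\end{equation}
The lower bound holds because the $t$ constant configurations have weight one and the other $t^N-t$ have weight at least $x^{dN}$. By Minkowski's inequality, $[t+(1+y)^N]^{1/N}\leq(t+y^N)^{1/N}+1$. Since $t+y^N\geq t$, Eq.~(\ref{fixedL}) follows.

The lower bound in (\ref{persite}) is the same observation, $Z\geq\max(t,y^N)$. For the upper bound it is enough to treat the point $x_c=t^{-1/d}$, where $y=1$. This is because $0\leq m(s)\leq dN$ implies $Z(x)\leq\max(1,y)^NZ(x_c)$. Take for $H$ a union of disjoint open ladders with $L$ rungs each, formed by pairing adjacent parallel lines of the lattice. This is where $d>1$ is used. There are at most $N/(2L)$ ladders, and at most $N/L$ sites are left isolated. Every site has degree at most three, so $p\leq3/(2d)$. As $Z_H$ is increasing, $Z(x_c)\leq Z_H(z)$ with $z=t^{-2/3}$.

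Classify a rung by whether its two spins are equal or unequal, and put $w=t^{-1/6}$. Given the spins on one rung (row), the total weight of the three new bonds, summed over next rungs of a given class (column), is bounded entry by entry by
\begin{equation}\label{ladder}
\begin{pmatrix}1+tz^2&z(1+tz)^2\\2z+tz^2&z(1+tz)^2\end{pmatrix}
\leq(1+w^2)^2\begin{pmatrix}1&1\\w^2&1\end{pmatrix}.
\end{equation}
The right-hand side has the eigenvector $(1,w)^T$, with eigenvalue $(1+w^2)^2(1+w)\leq(1+2w)^2$. The first rung has total weight at most $t^2$, and $(1,1)^T\leq t\,(1,w)^T$. Each ladder therefore contributes a factor of at most $t^3(1+2w)^{2L}$, while each isolated site contributes $t$. Hence $Z(x_c)\leq t^{3N/L}(1+2w)^N$. This proves (\ref{persite}) and completes the derivation.

Several ingredients are taken from earlier work. The limiting formulae are due to Ref.~\cite{CDC}, as are the use of cyclic shifts as Potts spins, the Gaussian bond average and the transfer matrix on a ring. Aubert and Lam \cite{AubertLam} showed how to compute Haar integrals from invariance and unitarity alone, by recursions that sum one index at a time. In (\ref{identity}) all the row indices are summed together, so there is no recursion to solve. Restricting to distinct labels, and then averaging over permutations and phases, is a device from the theory of pseudorandom unitaries \cite{MPSY,MaHuang}. The closest precedent we know for (\ref{jensen}) is the work of Bordewich, Greenhill and Patel \cite{BGP}, who bound Potts partition functions by applying H\"older's inequality to a decomposition into forests. Here the choice of a ring retains both branches with their correct coefficients, and the choice of ladders makes the threshold sharp.

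Other routes to the mapping use more. One can derive the leading Haar averages from Schur--Weyl duality and the approximate orthogonality of permutation operators \cite{Harrow}, or from the Gaussian limit of a fixed block of $U$ \cite{PetzReffy} together with a moment bound. A semiclassical argument for deterministic circuits reaches the same Potts model under an assumption on the decay of classical correlations \cite{KFB}. Our proof of (\ref{main}) uses only unitarity, invariance under row phases and row permutations, and the bound $\langle|U_{jk}|^{2t}\rangle\leq t!\,q^{-t}$. It therefore applies unchanged to $U_n=D_nP_nF$, where $F$ is the unitary Fourier matrix and the $D_n$ and $P_n$ are independent, uniformly distributed diagonal unitaries and permutation matrices. Similar substitutes for Haar matrices are known in free probability \cite{AndersonFarrell}.

Two questions lie beyond this method. For the Potts model, contour expansions \cite{LMMRS,BKM} give finer errors at sufficiently large $t$ and show that the transition is discontinuous, a fact that we neither prove nor use. For the quantum model, $\delta$ grows factorially with $t$, so (\ref{main}) gives no information about long times or large systems at fixed $q$. In that regime, which Ref.~\cite{CDC} explores numerically, orbits with repeated labels can no longer be discarded.

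\end{document}
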